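\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Prop.}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\amin}{a_{\min}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Optimum Detection in Dense Random Multipath Has Unit Asymptotic Efficiency up to a Logarithmic Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uplink of a binary impulse-radio network with $K$ users, processing gain $N$ and a maximum-likelihood receiver is studied as the number $L$ of paths grows. The path gains are independent and, after scaling, have bounded densities and fourth moments. Received power ratios and the number of pulses per bit are bounded, $N=O(L)$, and $K\le L/\ln^2L$. It is proved that, with probability tending to one, every bit has asymptotic efficiency exactly one if $K$ is at most a fixed fraction of $(N/2)\log_3L$ and the packet length or the code period is subexponential in $L$. In particular, sequence detection attains the matched-filter distance on a long random intersymbol-interference channel, whatever the packet length. For typical data in subexponential packets much longer than the channel, and $N\le L/\ln^3L$, the threshold is sharp and equals $(N/2)\log_2L$. No choice of $L$-path channels of comparable energies exceeds it. When the energy-efficient power control game is based on the minimum distance, the first result gives each user a dominant strategy, and the Nash equilibrium is the unique Pareto optimum, provided that the single-user optimal powers are allowed.
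\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{attery-powered} terminals are judged by the number of bits that they deliver per Joule. When several of them share a receiver, interference ties the energy that one must spend to the choices of the others. Two questions follow: how many users can the network carry, and how much is lost when each of them sets its own power?

Noncooperative games with a bits-per-Joule utility were introduced in \cite{gm}. Their equilibria are generally inefficient, which motivated the pricing scheme of \cite{smg}. For code-division multiple access (CDMA) over flat channels, linear multiuser receivers are treated in \cite{mpsm}, and optimum receivers in \cite{mgps} by means of the replica method.

Bacci, Luise, Poor and Tulino \cite{blpt} brought this game to impulse-radio ultrawideband networks, in which every user reaches the base station over many paths. With Rake receivers, both self-interference and multiple-access interference persist as the number of paths $L$ grows. A network with processing gain $N$ and target signal-to-interference-plus-noise ratio (SINR) $\gamma^*$ is then confined to about $N/\gamma^*$ users, and its equilibrium is argued to be close to the social optimum when $N\gg K$. This leaves open whether the limitation comes from multipath or from the receiver.

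This work considers the optimum receiver, whose loss at high signal-to-noise ratio (SNR) is measured by the asymptotic efficiency, a normalized minimum distance \cite{verdu}. For flat CDMA with random signatures, Tse and Verd\'u \cite{tv} proved that the efficiency tends to one as $K,N\to\infty$ at any fixed load. Sedaghat, M\"uller and Marvasti \cite{smm} extended this, for Gaussian signatures, to loads below $\frac12\log_3K$. Those proofs rely on every bit having an independent signature. In multipath, all the bits of a user share the same $L$ path gains, and error events may be arbitrarily long.

Even the case of one user without spreading, which is the setting of Forney \cite{forney}, seems to have been open. Some channels are known to lose distance \cite{af}. On long Gaussian channels, the zero-forcing decision-feedback bound limits the loss to about $2.5$~dB \cite{kuchi}. The analysis of iterative equalization in \cite{cw} points to no loss, but does not bound the minimum distance. Restricted isometry theorems for random convolutions \cite{kmr} control sparse error events only.

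We show that, under the assumptions of Sect.~\ref{sec:model}, neither kind of interference reduces the minimum distance, for up to order $N\log L$ users. The processing gain may stay fixed, and the codes need not be random or even distinct. The main step is to count the error events that are hard to detect. An event whose convolution matrix has a small regularized determinant is predicted correctly, at most positions, by recursive least squares. It therefore has a short description, and such events are few.

Several ingredients are borrowed. Balancing a count of structured vectors against small-ball probabilities is a standard device for random matrices \cite{rv08}. Determinantal mistake bounds and the least-squares identity used below come from online learning \cite{ccg,zk}, as does the conversion of a mistake bound into a code \cite{fw}. Our converse is a packing argument of the kind used for coin weighing \cite{er}.

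Sect.~\ref{sec:model} sets up the problem. Sect.~\ref{sec:large} states the results on minimum distance, and Sect.~\ref{sec:game} applies them to power control. Sect.~\ref{sec:concl} concludes. The proofs are collected in the appendices.

\section{Problem Statement}\label{sec:model}

\subsection{Formulation}

User $k$ chooses its transmit energy per bit $p_k\in[\underline p,\overline p]$. Up to a constant factor, its utility is
\begin{equation}\label{eq:utility}
u_k(\mathbf p)=f(\gamma_k)/p_k,
\end{equation}
with $u_k=0$ when $p_k=0$. Here $\gamma_k$ is the effective SINR defined in (\ref{eq:sinr}). The efficiency function $f\ge0$ is nondecreasing, and $f(\gamma)/\gamma$ has a unique maximizer $\gamma^*>0$. The choice in \cite{blpt} is $f(\gamma)=(1-e^{-\gamma/2})^{M}$ for packets of $M$ bits, with $\gamma^*=11.1$~dB at $M=100$.

\subsection{System Model}

Time is measured in chips. User $k$ sends bits $b_{k,m}\in\{\pm1\}$, $0\le m<M$, with a delay $\Delta_k\in\{0,\dots,N-1\}$. The code $c_{k,m}$ of a bit is a sequence supported in $[mN+\Delta_k,(m+1)N+\Delta_k)$, with exactly $N_f$ nonzero entries, each equal to $\pm1$. This includes time hopping with polarity randomization. Codes and delays are deterministic; random ones that are independent of the channel are covered by conditioning. The received sequence is
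\begin{equation}
y=\sum_{k=1}^Ka_k\Big(\sum_mb_{k,m}c_{k,m}\Big)*\alpha_k+z,
\qquad a_k=\sqrt{g_kp_k/N_f},
\end{equation}
where $\alpha_k=(\alpha_{k,0},\dots,\alpha_{k,L-1})$ is the real channel of user $k$, $g_k$ is its large-scale gain, and $z$ is white Gaussian noise of variance $\sigma^2$. The receiver knows the codes, the amplitudes and the channels.

\begin{assumption}\label{ass}
The integers $N_f\ge1$ and $\Lambda\ge2$ are fixed, and $L\to\infty$. The variables $\sqrt L\,\alpha_{k,l}$ are independent and have mean zero. Their densities and fourth moments are at most $\Lambda$, and $\E\|\alpha_k\|^2=1$. The remaining parameters may vary with $L$, subject to $N\le\Lambda L$, $K\le L/\ln^2L$ and $g_k\in[1/\Lambda,1]$.
\end{assumption}

For instance, the taps may be Gaussian or signed lognormal, with a flat power delay profile or an exponential one of fixed dynamic range. We write $\amin=\min_ka_k$, and call the amplitudes \emph{admissible} if $0<\max_ka_k\le\Lambda\amin$.

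An \emph{error pattern} is a tuple $e=(e_1,\dots,e_K)$ with $e_k=\sum_m\eps_{k,m}c_{k,m}$, where $\eps_{k,m}\in\{0,\pm1\}$ and finitely many $\eps_{k,m}$ are nonzero. This definition also makes sense for $M=\infty$, which covers all packet lengths at once. Put
\begin{equation}
Y(e)=\sum_ka_k\,e_k*\alpha_k,\qquad S(e)=\sum_ka_k^2\|e_k\|^2.
\end{equation}
Two data arrays that differ by $2\eps$ produce noiseless signals that differ by $2Y(e)$, and $S(e)=\E\|Y(e)\|^2$. The asymptotic efficiency of a bit and the effective SINR of a user are
\begin{equation}\label{eq:sinr}
\eta_{k,m}=\inf_{e:\,\eps_{k,m}\ne0}\frac{\|Y(e)\|^2}{a_k^2\|c_{k,m}*\alpha_k\|^2},
\qquad
\gamma_k=\inf_{e:\,e_k\ne0}\frac{\|Y(e)\|^2}{\sigma^2}.
\end{equation}
Always $\eta_{k,m}\le1$. For finite $M$ and $\gamma_k>0$, the least error probability for the packet of user $k$ is $\exp(-(1+o(1))\gamma_k/2)$ as $\sigma\to0$ \cite{verdu}.

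For a given data array $b$, a pattern is \emph{compatible} with $b$ if every $\eps_{k,m}\in\{0,b_{k,m}\}$. These are the errors that can occur when $b$ is sent. We write $\eta_{k,m}(b)$ for the efficiency computed over compatible patterns only.

\section{Large-System Analysis of the Optimum Receiver}\label{sec:large}

Fix $\theta\in(0,1)$. We consider three regimes.
\begin{itemize}
\item[(A)] $K\le\frac\theta2\log_3L$. The codes and $M\le\infty$ are arbitrary. All patterns are allowed.
\item[(B)] $K\le\frac{\theta N}2\log_3L$. Either $\ln M=o(L)$, or $M\le\infty$ and the codes have a common period of $P$ bits with $\ln P=o(L)$. All patterns are allowed.
\item[(C)] $K\le\frac{\theta N}2\log_2L$ and $\ln M=o(L)$. An arbitrary array $b$ is fixed independently of the channel. The patterns compatible with $b$ are allowed.
\end{itemize}

\begin{theorem}\label{th:energy}
Let Ass.~\ref{ass} and one of (A)--(C) hold, and fix $\delta\in(0,1)$ and $W\ge1$. With probability tending to one,
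\begin{equation}
\|Y(e)\|^2\ge(1-\delta)\min\{S(e),\,W\amin^2\}
\end{equation}
simultaneously for all allowed patterns and all admissible amplitudes.
\end{theorem}

Thus the most likely errors are isolated ones. This gives an exact statement.

\begin{theorem}\label{th:unit}
Let Ass.~\ref{ass} hold. In regimes (A) and (B), with probability tending to one, $\eta_{k,m}=1$ for all bits and all admissible amplitudes. In regime (C), the same holds for $\eta_{k,m}(b)$.
\end{theorem}

Both theorems are derived in App.~\ref{app:theorems} from the estimate of App.~\ref{app:window}.

For $K=N=1$, Theorem~\ref{th:unit} says that, with probability tending to one, $\|e*\alpha\|\ge\|\alpha\|$ for every nonzero finite sequence $e$ with entries in $\{0,\pm1\}$. This is the matched-filter bound. For fixed $K$ and $N$, regime (A) applies to every choice of codes, even when all users have the same code and $K>N$.

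The logarithmic growth cannot be improved, even by designing the channels.

\begin{theorem}\label{th:converse}
Fix $\theta'>1$, $N_f$ and $\Lambda$. Let $N\le\Lambda L$, $K\ge\frac{\theta'N}2\log_2L$, and let $M$ be finite with $MN/L\to\infty$. Take any codes, any admissible amplitudes, and any $L$-path channels with $\|\alpha_k\|^2\le2$. For all but a vanishing fraction of the arrays $b$, some nonzero pattern compatible with $b$ satisfies
\begin{equation}
\|Y(e)\|^2\le L^{-(\theta'-1)/2}\amin^2.
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:theorems}. Suppose that Ass.~\ref{ass} holds, $N\le L/\ln^3L$, $MN/L\to\infty$ and $\ln M=o(L)$, and that the data are uniformly random. Theorems~\ref{th:unit} and~\ref{th:converse} then show that $\min_{k,m}\eta_{k,m}(b)$ falls from exactly one to a vanishing value at
\begin{equation}\label{eq:threshold}
K\sim\frac N2\log_2L.
\end{equation}
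For worst-case data, they place the transition between $(N/2)\log_3L$ and $(N/2)\log_2L$. We do not determine that constant.

The Rake limits in \cite{blpt} depend only on second-order statistics. Here the density assumption cannot simply be dropped. Take $K=2$, $N=1$, $M\ge L$, $a_1=a_2$ and taps $\pm L^{-1/2}$. Then $e_1=\sqrt L\alpha_2$ and $e_2=-\sqrt L\alpha_1$ form a pattern with $Y(e)=0$.

\section{Nash Equilibrium and Social Optimum}\label{sec:game}

We return to the game (\ref{eq:utility}). Define
\begin{equation}
h_k=\frac{g_k}{N_f}\min_m\|c_{k,m}*\alpha_k\|^2,\qquad
p_k^*=\frac{\sigma^2\gamma^*}{h_k},\qquad
u_k^*=\frac{h_k}{\sigma^2}\,\frac{f(\gamma^*)}{\gamma^*}.
\end{equation}
Thus $p_k^*$ and $u_k^*$ are the best energy and utility of user $k$ in the absence of all interference.

\begin{theorem}\label{th:game}
Let Ass.~\ref{ass} and (A) or (B) hold. With probability tending to one, the following is true for every strategy interval $[\underline p,\overline p]$ that contains all the $p_k^*$.
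\begin{enumerate}
\item The profile $\mathbf p^*$ is a Nash equilibrium and the only Pareto-optimal profile. At $\mathbf p^*$, every user has $\gamma_k=\gamma^*$ and $u_k=u_k^*$.
\item If $\overline p\le\Lambda\underline p$, then $p_k^*$ is a strictly dominant strategy for each $k$, and the equilibrium is unique.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:theorems}. For Rake receivers, \cite{blpt} conjectures that the social optimum balances the SINRs, and argues that the equilibrium approaches it when $N\gg K$. For the optimum receiver, both properties hold exactly, at loads $K/N$ that may tend to infinity.

The effective SINR is a high-SNR measure. At a fixed SNR it cannot describe the error rate at unbounded load, since the sum capacity would be exceeded. The next statement concerns actual packet errors, for uniformly random data and long packets.

\begin{proposition}\label{prop:packet}
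Let Ass.~\ref{ass} and (A) or (B) hold with $M=\infty$, and fix $\delta\in(0,1)$. With probability tending to one as $L\to\infty$, the channel has the following properties when it is held fixed and the packet length $M$ then tends to infinity.
\begin{enumerate}
\item If $g_kp_k=(2+\delta)\sigma^2\ln M$ for every $k$, the maximum-likelihood receiver recovers all $K$ packets with probability tending to one.
\item If $g_kp_k\le(2-\delta)\sigma^2\ln M$, every receiver recovers packet $k$ with probability tending to zero, even if the other users are silent.
\end{enumerate}
\end{proposition}

The proof is in App.~\ref{app:theorems}. In this order of limits, sharing the channel leaves the energy per reliably delivered bit unchanged to first order.

\section{Conclusion}\label{sec:concl}

In dense random multipath, the load limit of the Rake and the inefficiency of selfish power control are not properties of the channel. Under the stated assumptions, optimum detection retains the interference-free minimum distance for order $N\log L$ users, and the game based on that distance decouples. For typical data the threshold is (\ref{eq:threshold}), and random channels reach the largest threshold that any $L$-path channels can have. The constant for worst-case data remains open, as does the error rate for packets of moderate length. The receivers used here have exponential complexity, and we make no claim about efficient ones.

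\appendices

\section{The Energy at the Start of an Error Event}\label{app:window}

Positive constants $c,C$ depend only on the fixed parameters. All $o(\cdot)$ terms are uniform over codes, data, patterns and amplitudes, and $L$ is sufficiently large.

Let $\delta_L=(\ln L)^{-1/4}$ and $r_k(\tau)=\sum_l\alpha_{k,l}\alpha_{k,l+\tau}$. Let $\Omega$ be the event that
\[
|r_k(0)-1|\le\delta_L\quad\text{and}\quad|r_k(\tau)|\le\delta_L
\qquad\text{for all $k$ and }1\le\tau<L.
\]
The variance of $r_k(0)$ is at most $\Lambda/L$. For $\tau\ge1$, $r_k(\tau)$ is a sum of at most $L$ martingale differences with fourth moments at most $\Lambda^2/L^4$, so Burkholder's inequality gives $\E r_k(\tau)^4\le C/L^2$. Hence $\Pr(\Omega^c)\le CK/(L\delta_L^4)\to0$. On $\Omega$, expanding the square gives
\begin{equation}\label{eq:single}
\big|\,\|c_{k,m}*\alpha_k\|^2-N_f\big|\le N_f^2\delta_L\qquad\text{for all }k,m.
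\end{equation}

A \emph{pulse} of $e$ is a pair $(t,k)$ with $e_k(t)\ne0$. Pairs are ordered by $t$ and then by $k$. Fix an integer $w\ge2$. If the first pulse of $e$ is at time $s$, its \emph{leading pulses} are the first $w$ pulses with $t\le s+(w-1)\Lambda L$, or all such pulses if there are fewer. Let $S_w(e)$ be the sum of $a_k^2$ over the leading pulses.

\begin{proposition}\label{prop:window}
Let Ass.~\ref{ass} and one of (A)--(C) hold, and fix $w\ge2$ and $\delta\in(0,1)$. There is an integer $J=O(\ln\ln L)$ such that, with probability tending to one,
\begin{equation}\label{eq:window}
\sum_{t=s}^{s+JL-1}Y_t(e)^2\ge(1-\delta)S_w(e)
\end{equation}
for all admissible amplitudes, all $s$, and all allowed patterns whose first pulse is at time $s$.
\end{proposition}

\subsection{Preliminaries}

In regime (A), every pattern is also a pattern of the system with $N=N_f=1$, $M=\infty$ and a positive unit pulse as every code. That system satisfies (B) with $P=1$, and (\ref{eq:window}) refers only to pulses. It is therefore enough to treat (B), where we put $B=3$, and (C), where we put $B=2$. Each $\eps_{k,m}$ ranges over a known set of $B$ values, and
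\begin{equation}\label{eq:load}
(K/N)\ln B\le(\theta/2)\ln L.
\end{equation}
Choose $\kappa\in(0,1/3)$ with $\theta(1+\kappa)<1-3\kappa$, and set
\[
\mu=L^\kappa,\qquad T=L^{1-3\kappa},\qquad j_0=w\Lambda,\qquad
J=j_0+1+\lceil(4/\kappa)\ln\ln L\rceil.
\]

For now, fix amplitudes in $[1,\Lambda]^K$ and a starting time, and shift the time axis so that $s=0$. Let $\mathcal E$ be the set of allowed patterns with first pulse at time $0$. For $e\in\mathcal E$ and $j\le J$, define the $jL\times KL$ matrix $X_j$ and the number $D_j$ by
\[
(X_j)_{t,(k,l)}=e_k(t-l)\quad(0\le t<jL),\qquad
D_j=\ln\det(I+X_jX_j^T/\mu).
\]
Both depend only on the restriction of $e$ to $[0,jL)$. The first $jL$ samples of $Y(e)$ form the vector $X_jx$, where $x_{k,l}=a_k\alpha_{k,l}$.

Order the columns by decreasing $l$, and then by increasing $k$. This order is \emph{causal}: in the row $u+l$, the column $(k,l)$ holds $e_k(u)$, and the earlier columns hold the values of $e$ at distinct pairs that precede $(u,k)$.

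A positive definite matrix factors as $G=U^T\mathrm{diag}(\pi_i)U$, with $U$ unit upper triangular. Its \emph{pivots} satisfy $\det G=\prod_i\pi_i$ and
\begin{equation}\label{eq:pivot}
\pi_i=\min\{v^TGv:\ v_i=1,\ v_{i'}=0\text{ for }i'>i\}.
\end{equation}
In particular, they increase with $G$. For any vector $v$, writing $v-\hat v=U^{-T}v$ gives
\begin{equation}\label{eq:innov}
v^TG^{-1}v=\sum_i(v_i-\hat v_i)^2/\pi_i.
\end{equation}
The prediction $\hat v_i$ depends only on the entries of $v$ before $i$ and on the leading block of $G$ that ends at $i$.

\subsection{Two Probability Bounds}

\begin{lemma}\label{lm:one}
There is $c_1>0$ such that, for every $e\in\mathcal E$,
\[
\Pr\big(\Omega\cap\{\|X_{j_0}x\|^2<(1-\delta)S_w(e)\}\big)\le e^{-c_1L}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\mathcal U$ be the set of users that own a leading pulse, and let $w_k\ge1$ be the number owned by $k\in\mathcal U$. Put $\delta'=\delta/4$ and $\nu=w^2/\delta'$. Condition on the channels of the other users. Let $X$ consist of the columns of $X_{j_0}$ that belong to $\mathcal U$, and let $\pi_{k,l}$ be the pivots of $\nu I+X^TX$.

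If $(u,k)$ is a leading pulse, then $u+l<j_0L$. In row $u+l$, the column $(k,l)$ holds $\pm1$, and by causality at most $w$ earlier entries are nonzero. Apply (\ref{eq:pivot}), keep only these $w_k$ rows, and let $\rho$ be the norm of the earlier coordinates of $v$. This gives
\[
\pi_{k,l}\ge\nu+\min_{\rho\ge0}\big\{w_k(1-\sqrt w\rho)_+^2+\nu\rho^2\big\}
=\nu+\frac{w_k\nu}{\nu+ww_k}\ge\nu+(1-\delta')w_k.
\]
Completing the square in the taps of $\mathcal U$ yields
\begin{equation}\label{eq:square}
\|X_{j_0}x\|^2+\nu\sum_{k\in\mathcal U}a_k^2\|\alpha_k\|^2
\ge\sum_{k\in\mathcal U}a_k^2\sum_l\pi_{k,l}(\alpha_{k,l}+\beta_{k,l})^2,
\end{equation}
where $\beta_{k,l}$ depends only on the conditioned channels and on taps later in the column order.

Let $\xi=\sqrt L\alpha_{k,l}$, let $\beta$ be any real number, and put $H=4\sqrt\Lambda$. If $|\beta|\le H$, set $Z=(\xi+\beta)^2$. Otherwise set $Z=(H^2/4)\mathbf 1\{|\xi|\le H/2\}$, which has mean at least $3\Lambda$ by Chebyshev's inequality. In both cases $0\le Z\le(\xi+\beta)^2$, $\E Z\ge\E\xi^2$ and $\E Z^2\le C$. Hence, for $\zeta>0$,
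\[
\E e^{-\zeta(\xi+\beta)^2}\le\exp(-\zeta\E\xi^2+C\zeta^2).
\]
Reveal the taps in reverse column order and apply this bound conditionally. Markov's inequality with a small fixed $\zeta$ shows that, outside an event of probability $we^{-cL}$,
\[
\sum_l(\alpha_{k,l}+\beta_{k,l})^2\ge1-\delta'/\nu\qquad\text{for all }k\in\mathcal U.
\]
If $\Omega$ also holds, (\ref{eq:square}) gives
\[
\|X_{j_0}x\|^2\ge\sum_{k\in\mathcal U}a_k^2\big[(\nu+(1-\delta')w_k)(1-\delta'/\nu)-\nu(1+\delta_L)\big].
\]
Once $\nu\delta_L\le\delta'$, the right-hand side is at least $(1-4\delta')S_w(e)$.
\end{IEEEproof}

The next lemma uses \cite[Theorem 1.1]{rv15}: if a real random vector has independent coordinates with densities at most $\Lambda$, then its orthogonal projection on any $r$-dimensional subspace has density at most $(C_0\Lambda)^r$, where $C_0$ is an absolute constant.

\begin{lemma}\label{lm:ball}
For every $e\in\mathcal E$ and $j\le J$,
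\[
\Pr(\|X_jx\|^2\le w\Lambda^2)\le\exp(-D_j/2+o(L)).
\]
\end{lemma}

\begin{IEEEproof}
Let $s_1,\dots,s_r$ be the singular values of $X_j$ with $s_i^2\ge\mu/\ln L$. The others contribute at most $JL/\ln L=o(L)$ to $D_j$, so the claim is trivial if $r=0$. For $i\le r$ we have $1+s_i^2/\mu\le2s_i^2\ln L/\mu$, and therefore
\[
\prod_{i\le r}s_i^2\ge e^{D_j-o(L)}\Big(\frac\mu{2\ln L}\Big)^r.
\]
The coordinates of $\sqrt Lx$ have densities at most $\Lambda$. On the event in question, the projection of $\sqrt Lx$ on the corresponding $r$ right singular vectors lies in an ellipsoid of volume at most $(CL/r)^{r/2}/\prod_{i\le r}s_i$. The probability is thus at most
\[
e^{-D_j/2+o(L)}\Big(\frac{CL\ln L}{\mu r}\Big)^{r/2}.
\]
Since $(v/r)^r\le e^{v}$ for $v>0$, the last factor is $e^{o(L)}$.
\end{IEEEproof}

\subsection{Counting Patterns by Prediction}

\begin{lemma}\label{lm:count}
Let $j<J$ and $d\ge0$. The patterns $e\in\mathcal E$ with $D_{j+1}\le d$ have at most
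\[
\exp\Big(\frac{\theta d}{2(1-3\kappa)}+o(d+L)\Big)
\]
distinct restrictions to $[0,jL)$.
\end{lemma}

\begin{IEEEproof}
Put $n=jL$ and $X=X_{j+1}$. We expand the determinant by rows and by columns, and then use both expansions to describe $e$.

\emph{Rows.} Let $\tau_t\ge1$ be the pivots of $I+XX^T/\mu$, so that $\sum_t\ln\tau_t\le d$. Call row $t$ \emph{novel} if $\tau_t>T$. There are at most $d/\ln T$ novel rows.

\emph{Columns.} Let $v$ be column $i$ of $X$, and let $Z$ be the matrix of the earlier columns. Put
\[
\lambda_i=\min_\phi\{\|v-Z\phi\|^2+\mu\|\phi\|^2\}=v^T(I+ZZ^T/\mu)^{-1}v.
\]
By (\ref{eq:pivot}), the pivots of $\mu I+X^TX$ are $\mu+\lambda_i$. Hence $\sum_i\ln(1+\lambda_i/\mu)=D_{j+1}\le d$. Call column $i$ \emph{heavy} if $\lambda_i>\mu^2$, and \emph{light} otherwise. There are at most $d/\ln\mu$ heavy columns. The inequality $\ln(1+\zeta)\ge\zeta/(1+\zeta)$ gives
\begin{equation}\label{eq:light}
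\sum_{i\text{ light}}\lambda_i\le\mu(1+\mu)d\le2\mu^2d.
\end{equation}

Apply (\ref{eq:innov}) with $G=I+ZZ^T/\mu$. Since $G\preceq I+XX^T/\mu$, its pivots are at most $\tau_t$. Consequently, at most $4T\lambda_i$ rows $t$ that are not novel have $|v_t-\hat v_t|\ge1/2$. For $i=(k,l)$, the number $\hat v_{u+l}$ is a prediction of $e_k(u)$. It depends only on the rows of $Z$ up to $u+l$ and on the entries of $v$ before $u+l$. By causality, it is a function of the values of $e$ at pairs preceding $(u,k)$.

\emph{Description.} The \emph{anchor} of a bit is the time of the first nonzero entry of its code. Bits with negative anchors have $\eps_{k,m}=0$. Consider the bits with anchors in $[0,n)$, and choose a lag $0\le l<L$. A bit of user $k$ with anchor $u$ is \emph{listed} if row $u+l$ is novel or column $(k,l)$ is heavy. It is \emph{missed} if it is not listed and the prediction of $e_k(u)$ from column $(k,l)$ errs by at least $1/2$. Let $A_l$ and $F_l$ be the numbers of listed and missed bits. Record
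\begin{enumerate}
\item the lag $l$, the set of users for which $(k,l)$ is heavy, and the set of novel rows;
\item the values $\eps_{k,m}$ of the listed bits;
\item the positions and values of the missed bits.
\end{enumerate}
This record determines $e$ on $[0,n)$. Indeed, visit the pairs $(u,k)$ in order. If $u$ is not an anchor of user $k$, then $e_k(u)$ follows from the code and from earlier values. At an anchor, the value is either recorded or obtained by rounding the prediction.

\emph{Choice of lag.} Any $L$ consecutive chips contain at most $L/N+2$ anchors of each user. Counting novel rows and heavy columns separately gives
\[
\frac1L\sum_lA_l\le\frac d{\ln T}\Big(\frac KN+\frac{2K}L\Big)+\frac nL\,\frac d{\ln\mu}
=\frac{Kd}{N\ln T}+o(d),
\]
because $n/L=O(\ln\ln L)$. By (\ref{eq:light}),
\[
\frac1L\sum_lF_l\le\frac{8T\mu^2d}L=8L^{-\kappa}d.
\]
In view of (\ref{eq:load}), some lag therefore satisfies
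\begin{equation}\label{eq:cost}
A_l\ln B+F_l\ln(3Kn+1)\le\frac{\theta d}{2(1-3\kappa)}+o(d).
\end{equation}
We use that lag. Item 1 determines which bits are listed, and hence $A_l$. There are at most $(3Kn+1)^F$ lists of at most $F$ corrections. Given item 1, the number of possibilities for items 2 and 3 is thus at most the exponential of the right-hand side of (\ref{eq:cost}).

Finally, the number of subsets of the $n+L$ rows with at most $d/\ln T$ elements is at most
\[
(\ln L)^{d/\ln T}(1+1/\ln L)^{n+L}=e^{o(d+L)}.
\]
The rest of item 1 has $L2^K=e^{o(L)}$ possibilities.
\end{IEEEproof}

\subsection{Proof of Prop.~\ref{prop:window}}

Keep the amplitudes and the starting time fixed, and split $\mathcal E$ into two classes.

First consider the patterns with $D_{j_0+1}\le c_1L$. By Lemma~\ref{lm:count}, they have at most $\exp(c_1L/2+o(L))$ restrictions to $[0,j_0L)$. The event in Lemma~\ref{lm:one} depends only on this restriction. The probability that $\Omega$ holds and one of these patterns violates (\ref{eq:window}) is therefore at most $e^{-cL}$.

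Now suppose that $D_{j_0+1}>c_1L$. The sequence $D_j$ is nondecreasing, and Hadamard's inequality gives $D_J\le JL\ln(1+KL)\le2JL\ln L$. There is an index $j$ with $j_0+1\le j<J$ and
\begin{equation}\label{eq:stop}
D_{j+1}\le(1+\kappa)D_j.
\end{equation}
Otherwise $D_J\ge c_1L(1+\kappa)^{J-j_0-1}\ge c_1L\ln^2L$, which is impossible for large $L$.

Group these patterns by such an index $j$ and by $d=\lceil D_j\rceil$. Since $S_w(e)\le w\Lambda^2$, a violation of (\ref{eq:window}) implies the event in Lemma~\ref{lm:ball}, which depends only on the restriction to $[0,jL)$. By (\ref{eq:stop}) and Lemmas~\ref{lm:ball} and~\ref{lm:count}, the total probability is at most
\[
J\sum_{d\ge c_1L}\exp\Big(-\frac d2\Big[1-\frac{\theta(1+\kappa)}{1-3\kappa}\Big]+o(d)\Big)\le e^{-cL}.
\]

It remains to vary the starting time and the amplitudes. If $\ln M=o(L)$, there are at most $(M+1)N=e^{o(L)}$ starting times. If the codes are periodic, shifts by multiples of $PN$ reduce the problem to $s<(P+2)N$, which again leaves $e^{o(L)}$ times.

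By homogeneity, we may take the amplitudes in $[1,\Lambda]^K$. This cube has a grid of spacing $L^{-3}$ with $\exp(O(K\ln L))=e^{o(L)}$ points. Apply the preceding bounds with $\delta/2$ in place of $\delta$, and take a union bound over the grid and the starting times. On $\Omega$, each sample of $e_k*\alpha_k$ has magnitude at most $\|\alpha_k\|_1\le2\sqrt L$. Moving to the nearest grid point thus changes the norm of $JL$ samples of $Y(e)$ by at most $2K\sqrt J\,L^{-2}=o(1)$. It changes $S_w(e)\in[1,w\Lambda^2]$ by $o(1)$. This proves (\ref{eq:window}) for all amplitudes.\done

\section{Proofs of the Main Statements}\label{app:theorems}

\subsection{Proof of Theorem~\ref{th:energy}}

Apply Prop.~\ref{prop:window} with $w\ge\max\{2,W\}$. Split a nonzero pattern into clusters wherever consecutive pulse times differ by more than $\Lambda L$. Since $N\le\Lambda L$, no bit is split, and each cluster is an allowed pattern. The outputs of different clusters have disjoint supports.

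The leading pulses of a cluster $e'$ are its first $w$ pulses, or all of its pulses. Hence $S_w(e')\ge\min\{S(e'),W\amin^2\}$. Summing (\ref{eq:window}) over the clusters gives the claim.\done

\subsection{Proof of Theorem~\ref{th:unit}}

Apply Theorem~\ref{th:energy} with $W=2N_f\Lambda^2$ and with $\delta$ such that $(1-\delta)(1+\Lambda^{-2})>1$. A pattern that involves bit $(k,m)$ and at least one other bit has
\[
S(e)\ge N_f(a_k^2+\amin^2)\ge(1+\Lambda^{-2})N_fa_k^2.
\]
Also $W\amin^2\ge2N_fa_k^2$. Therefore $\|Y(e)\|^2\ge(1-\delta)(1+\Lambda^{-2})N_fa_k^2$. On $\Omega$, by (\ref{eq:single}), this exceeds $a_k^2\|c_{k,m}*\alpha_k\|^2$. The infimum that defines the efficiency is thus attained by the single error.\done

\subsection{Proof of Theorem~\ref{th:converse}}

Scale so that $\amin=1$, and put $\chi=(\theta'-1)/2$. Choose a constant $H$ with $(1+\chi)(1+(\Lambda+1)/H)<\theta'$. Let
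\[
K_0=\lceil(\theta'N/2)\log_2L\rceil\le K,\qquad M_0=\lceil HL/N\rceil\le M.
\]
Fix all bits except the first $M_0$ bits of the first $K_0$ users. The signal due to these $K_0M_0$ bits is supported on $n=(M_0+1)N+L$ samples. Here $n=O(L)$ and $n\le(1+(\Lambda+1)/H)M_0N$.

For uniformly random bits, the mean squared norm of this signal is at most $2\Lambda^2N_f^2K_0M_0\le Cn\ln L$. By Markov's inequality, all but a fraction $1/\ln L$ of the bit vectors give signals in the ball of radius $\rho=\sqrt{Cn}\ln L$.

Call a bit vector \emph{isolated} if its signal is farther than $2L^{-\chi/2}$ from the signal of every other bit vector. The balls of radius $L^{-\chi/2}$ around isolated signals are disjoint. By comparing volumes, the number of isolated signals in the large ball is at most
\[
(1+\rho L^{\chi/2})^n=\exp\big((1+\chi+o(1))\tfrac n2\ln L\big).
\]
This is a vanishing fraction of $2^{K_0M_0}\ge\exp(\tfrac12\theta'M_0N\ln L)$. For a vector that is not isolated, half its difference from a close neighbor gives a nonzero compatible pattern with $\|Y(e)\|^2\le L^{-\chi}$.\done

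\subsection{Proof of Theorem~\ref{th:game}}

Single errors show that $\gamma_k\le h_kp_k/\sigma^2$ at every profile. Since $f$ is nondecreasing, for $p_k>0$ we have
\begin{equation}\label{eq:upper}
u_k(\mathbf p)\le f(h_kp_k/\sigma^2)/p_k\le u_k^*,
\end{equation}
and the second inequality is strict unless $p_k=p_k^*$. For $p_k=0$, we have $u_k=0<u_k^*$.

Work on the intersection of $\Omega$ and the event of Theorem~\ref{th:unit}. At every profile with admissible amplitudes, $\gamma_k=h_kp_k/\sigma^2$, so the first inequality in (\ref{eq:upper}) is an equality. By (\ref{eq:single}), $g_kp_k^*=(1+o(1))\sigma^2\gamma^*$, and the amplitudes at $\mathbf p^*$ are admissible. Thus all users attain their upper bounds at $\mathbf p^*$, and at any other profile some user does strictly worse. This proves part 1.

If $\overline p\le\Lambda\underline p$, then $a_k^2/a_j^2\le\Lambda^2$ at every profile. The first inequality in (\ref{eq:upper}) is then always an equality, which proves part 2.\done

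\subsection{Proof of Prop.~\ref{prop:packet}}

Choose $\delta'>0$ with $(1-\delta')(1+\delta/2)>1$. Fix a channel in $\Omega$ that satisfies Prop.~\ref{prop:window} with $\delta'$ and $w=\max\{2,N_f\}$. Every nonzero pattern has $S_w(e)\ge N_f\amin^2$.

For part 1, decode the bits in the order of their anchors. For a bit with anchor $s$, subtract the signals of the bits already decided. Then fit the samples in $[s,s+JL)$ by least squares over the binary values of the undecided bits, and keep the decision on the current bit only. At most $KJL$ undecided bits affect these samples.

Suppose that the earlier decisions are correct. A competitor that gets the current bit wrong corresponds to a pattern with first pulse at time $s$. By (\ref{eq:window}) and the Gaussian tail bound, it beats the true data with probability at most $\exp(-(1-\delta')N_f\amin^2/(2\sigma^2))$. The probability of any error is therefore at most
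\[
KM\,2^{KJL}M^{-(1-\delta')(1+\delta/2)},
\]
which tends to zero as $M\to\infty$. The maximum-likelihood receiver does at least as well.

For part 2, reveal all bits except every $L$th bit of user $k$. The signals of the hidden bits have disjoint supports, so they give at least $\lfloor M/L\rfloor$ independent binary tests. By (\ref{eq:single}), each test has SNR at most $(2-\delta/2)\ln M$, and hence error probability at least $M^{-1+\delta/4-o(1)}$. The probability that all of them succeed tends to zero as $M\to\infty$.\done

\end{document}
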